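# The two-sample problem for interacting point processes: a cluster wild bootstrap and its minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wild bootstrap two-sample tests are exact for Poisson processes. We ask what remains of this when points interact in an unknown way up to a distance $r$, each process being observed once. Drawing one random sign per connected component of the pooled pattern gives exact tests for all Gibbs processes of range $r$ and all Hawkes processes of memory $r$. Conversely, every test that is exact under arbitrarily weak pair repulsions is calibrated in this way. We then determine, up to constants and for every $r$, the minimax separation rate from Poisson alternatives whose intensity difference has Sobolev smoothness $\delta>d/2$. The Poisson rate is preserved when the mean number $\theta$ of neighbours is bounded. In dimension $d\ge2$ the rate is $(ne^{-\theta/2})^{-2\delta/(4\delta+d)}\vee(ne^{-\theta})^{-1/2}$, capped at one. On the line, the Poisson rate persists until $\theta$ is of order $\ln n$. An aggregated test is adaptive up to an iterated logarithm and also detects interacting alternatives.

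## 1. Introduction

Two independent point processes $N^1$ and $N^{-1}$ are observed once on $\mathbb X=[0,1]^d$. Let $N=N^1\cup N^{-1}$, and let the mark $\varepsilon_x=\pm1$ record which process contains $x\in N$. For Poisson processes with a common intensity, the marks are i.i.d. Rademacher variables given $N$. On this fact, Fromont, Laurent and Reynaud-Bouret [6] built wild bootstrap tests of exact level, whose power requires smoothness of the intensity difference only.

Refractory periods, self-excitation and competition for space all destroy the independence of the marks. We ask *which tests remain exact when only the range of the interaction is known, and how much power this must cost.*

Equip the finite subsets $\omega$ of $\mathbb X$ with the measure $d\omega=\sum_j dx_1\cdots dx_j/j!$. For $r>0$, let $\mathcal M_r$ be the set of probability densities $p$ such that $p(\emptyset)>0$ and
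$$p(\omega\cup\omega')\,p(\emptyset)=p(\omega)\,p(\omega')\quad\text{whenever }\operatorname{dist}(\omega,\omega')>r.\tag{1.1}$$
This is the factorization that defines connected component Markov processes [1, 3]. It holds for every Gibbs process of range $r$, however inhomogeneous and strongly interacting. For $d=1$, it holds when the conditional intensity at time $t$ depends only on $t$ and on the points in $[t-r,t)$, since this window cannot meet both $\omega$ and $\omega'$. This includes nonlinear Hawkes processes with memory $r$. With $p,q\in\mathcal M_r$ the densities of $N^1,N^{-1}$, the null hypothesis is $(H_0)$ "$p=q$".

The non-asymptotic theory of [6] has since been extended to i.i.d. samples, notably in [13, 17]. The kernel comparison of point patterns in [16] needs either the Poisson assumption or replicates. The wild bootstrap of [4] allows dependence, but it is asymptotic and relies on mixing, whereas members of $\mathcal M_r$ may have long-range order. To our knowledge, neither a finite-sample two-sample test nor a minimax result is available for $\mathcal M_r$.

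We flip the marks of whole connected components of $N$. The underlying symmetry is known. It appears in disagreement percolation [20] and cluster swapping [18], and in the study of superpositions by Chin and Baddeley [3]. Related statistical ideas are the wild bootstrap for prespecified independent clusters [2], the resampling of spike patterns separated by gaps [9], and the estimation of a Gibbs activity from isolated points [5].

Our contribution is to show that this symmetry determines what can be tested. It accounts for all tests of exact size (Theorem 1), and no test of level $\alpha$, exact or not, has a better rate than the ones it provides (Theorem 3). In dimension $d\ge2$, percolation decides the rate. The giant component supplies only one random sign, so it cannot justify a rejection. It can still indicate the direction in which the marks of isolated points should be examined, and this gives a polynomial gain over using isolated points alone. The resulting trade-off between two sample sizes has the form found by Gerber and Polyanskiy [8] in likelihood-free testing.

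Section 2 treats single tests, Section 3 gives the multiple test and the separation rates, and Section 4 contains the proofs.

We now fix notation. Given a scale parameter $n\ge16$, the *activities* are
$$f(x)=\frac{p(\{x\})}{n\,p(\emptyset)},\qquad g(x)=\frac{q(\{x\})}{n\,q(\emptyset)},$$
and $u=f-g$. For Poisson processes, $nf$ and $ng$ are the intensities. The $\mathbb L^2$ norm is $\|\cdot\|$. With $v_d$ the volume of the unit ball, set
$$\theta=nv_dr^d,\qquad m=ne^{-\theta},\qquad \bar m=ne^{-\theta/2}.$$
A Poisson process of intensity $n$ has on average $m$ isolated points per unit volume and, if $d=1$, $\bar m$ gaps longer than $r$ per unit length.

Tests take values in $[0,1]$. A test $\varphi$ has level (respectively size) $\alpha$ on a class if $\mathbb E\varphi\le\alpha$ (respectively $=\alpha$) whenever $p=q$ lies in that class. Positive constants $c,C$ may change between lines and never depend on $n$ or $r$. The next assumption is used only for second kind errors.

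**Assumption 1.** We have $f+g\ge\kappa>0$. Moreover, $p(\omega\cup\{x\})\le n\bar f(x)p(\omega)$ and $q(\omega\cup\{x\})\le n\bar g(x)q(\omega)$ for some functions with $\bar f+\bar g\le1$.

This is local stability, the bound $1$ fixing the scale $n$. For Poisson processes it reads $\kappa\le f+g\le1$.

## 2. Single tests with cluster wild bootstrapped critical values

### 2.1. Single test statistics

Join two points of $N$ when their distance is at most $r$. The connected components are called *clusters*, and a point that forms a cluster by itself is *isolated*.

For integers $0\le J<L$, partition $\mathbb X$ into $D=2^{dJ}$ dyadic *cells*, and also into $k=2^{dL}$ dyadic *blocks*. Split each cell $I$ along the first coordinate into halves $I'$ and $I''$. An isolated point $x$ is *eligible* if the closed ball $B(x,r)$ lies within one block. The lexicographically first eligible point of a block, if there is one, is its *witness*.

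We consider three statistics of the form
$$T=\sum_I Y_IS_I .$$

*[Mixed case]* $Y_I$ is the sum of all marks in $I'$, and $S_I$ is the sum of the marks of the witnesses in $I''$.

*[Isolated case]* $Y_I$ and $S_I$ are the sums of the marks of the witnesses in $I'$ and $I''$ respectively.

*[Gap case]* Here $d=1$, blocks are not used, and each cell is divided into thirds. The cell is *cut* if its middle third contains an open interval of length greater than $r$ that is free of points of $N$. The leftmost maximal such interval is its *gap*. We let $Y_I$ and $S_I$ be the sums of all marks in the first and last thirds, except that $S_I=0$ if $I$ is not cut.

### 2.2. Critical values based on a cluster wild bootstrap

A *cluster flip* reverses all marks in some of the clusters. Let $\Gamma$ be a group of cluster flips that depends only on $N$. For any statistic $T$, let $q_{1-\alpha}$ be the $(1-\alpha)$ quantile, given the data, of $T$ recomputed after a uniformly drawn flip from $\Gamma$. The test is
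$$\Phi_\alpha=\mathbf 1\{T>q_{1-\alpha}\}.$$

In the mixed and isolated cases, $\Gamma$ is generated by the flips of the individual witnesses in the halves $I''$. In the gap case, each cut cell $I$ gives one generator, which flips everything to the right of its gap. This changes the sign of $Y_IS_I$ and of no other term. In all three cases the bootstrapped statistic is therefore $\sum_ie_it_i$, where the $e_i$ are i.i.d. Rademacher variables and the $t_i$ are functions of the data. Hoeffding's inequality gives
$$q_{1-\alpha}\le\sqrt{2\ell}\,\sigma,\qquad\text{where }\sigma^2=\sum_it_i^2,\quad\text{for any }\ell\ge\ln(e/\alpha).\tag{2.1}$$

**Proposition 1.** *Let $p,q\in\mathcal M_r$.*

*(i) If $p=q$, the law of the marks given $N$ is invariant under cluster flips.*

*(ii) Given $N$ and the marks of the non-isolated points, the marks of the isolated points are independent, with means $u(x)/(f+g)(x)$.*

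### 2.3. Probabilities of first and second kind errors

By Proposition 1(i) and the randomization argument of Hoeffding [10], $\Phi_\alpha$ has level $\alpha$ on $\mathcal M_r$. Randomizing on $\{T=q_{1-\alpha}\}$ gives size $\alpha$. This holds for any $T$, including the kernel statistics of [6]. By (ii), the mixed and isolated tests keep their level under the wider hypothesis "$f=g$", even if the two processes have different interactions.

We next show that there is no other way to obtain exact size. For $\eta\in(0,1)$, let $\mathcal P_r(\eta)\subset\mathcal M_r$ consist of the densities
$$p(\omega)\propto(n/2)^{|\omega|}\prod_{x\in\omega}w(x)\prod_{\{x,y\}\subset\omega,\ 0<|x-y|\le r}w(\{x,y\}),$$
where $w$ is measurable with values in $[1-\eta,1]$.

**Theorem 1.** *For any $\alpha,\eta\in(0,1)$ and any test $\varphi$, the following are equivalent.*

*(a) $\varphi$ has size $\alpha$ on $\mathcal P_r(\eta)$.*

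*(b) The average of $\varphi$ over all cluster flips of the data equals $\alpha$ almost everywhere.*

*(c) $\varphi$ has size $\alpha$ on $\mathcal M_r$.*

For the second kind error, define the bias term
$$b_D(u)^2=D^{-1}\sum_I\ \sup_{x,y\in I}|u(x)-u(y)|^2 .$$

**Theorem 2.** *Let $\alpha,\beta\in(0,1)$ and $\ell\ge\ln(e/\alpha)$. There are $c,C$, depending only on $(\beta,\kappa,d)$, such that if Assumption 1 holds and $b_D(u)\le c\|u\|$, then $\mathbb P(\Phi_\alpha=0)\le\beta$ in each of the following situations.*

*[Mixed case] The processes are Poisson, $CD\le k\le cm$, and*
$$\|u\|^2\ge C\Big(\sqrt{\frac{\ell D}{nk}}+\frac{\ell}{k}\Big).$$

*[Isolated case] $CD\le k\le cm$ and $\|u\|^2\ge C(\sqrt{\ell D}+\ell)/k$.*

*[Gap case] The processes are Poisson, $D\le c\bar m$, and*
$$\|u\|^2\ge C\Big(\frac{\sqrt{\ell D}+\ell}{n}+\frac{\ell\|u\|_\infty^2}{D}\Big).$$

*Comment.* As in [6], no regularity of $f+g$ is needed. The isolated case also needs no mixing condition.

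## 3. Multiple testing procedure and separation rates

### 3.1. Description of the multiple testing procedure

Run the mixed and isolated tests at level $\alpha/(9(J+1)^2L^2)$ for all $J<L$. If $d=1$, also run the gap tests at level $\alpha/(9(J+1)^2)$. Let $\Psi_\alpha$ reject when one of these tests rejects.

The levels sum to less than $\alpha$, so $\Psi_\alpha$ has level $\alpha$ on $\mathcal M_r$. It depends only on $r$ and $\alpha$. Only finitely many of the single tests can reject, since small blocks have no witness and small cells are never cut.

### 3.2. Uniform separation rates for Sobolev balls

Let $\mathcal S^\delta_d(R)$ be the Sobolev ball of [6], defined by $\int|\xi|^{2\delta}|\hat u(\xi)|^2d\xi\le(2\pi)^dR^2$. Functions are extended by zero outside $\mathbb X$. We take $\delta>d/2$ and use the continuous version of $u$.

The uniform separation rate $\rho(\varphi)$ is the infimum of the $\rho>0$ such that $\mathbb E(1-\varphi)\le\beta$ for all Poisson pairs with
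$$\kappa\le f+g\le1,\qquad u\in\mathcal S_d^\delta(R),\qquad\|u\|>\rho.$$
Keeping Poisson alternatives singles out the cost of enlarging the null hypothesis. Define
$$\psi(n,\theta)=\begin{cases}1\wedge\Big[n^{-\frac{2\delta}{4\delta+1}}\vee(ne^{-\theta/2})^{-\delta}\Big],&d=1,\\[2mm]1\wedge\Big[(ne^{-\theta/2})^{-\frac{2\delta}{4\delta+d}}\vee(ne^{-\theta})^{-1/2}\Big],&d\ge2.\end{cases}$$

**Theorem 3.** *Let $\delta>d/2$, $R>0$, $\kappa\in(0,1]$, and $\alpha,\beta>0$ with $2\alpha+\beta<1$. There are $c,C$, depending only on these parameters and $d$, such that for all $n\ge16$ and $r>0$,*
$$c\,\psi(n,\theta)\le\inf_\varphi\rho(\varphi)\le C\,\psi(n,\theta),$$
*where the infimum is over all tests of level $\alpha$ on $\mathcal M_r$. The upper bound is attained by a gap test if $d=1$ and by a mixed test if $d\ge2$.*

*For any $\eta\in(0,1)$, the same bounds hold for the infimum over all tests of size $\alpha$ on $\mathcal P_r(\eta)$.*

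**Corollary 1.** *For every $\delta>d/2$, $R$ and $\kappa$, we have $\rho(\Psi_\alpha)\le C\psi(n/\ln\ln n,\theta)$. Moreover, $\mathbb P(\Psi_\alpha=0)\le\beta$ for all $p,q\in\mathcal M_r$ that satisfy Assumption 1, $u\in\mathcal S^\delta_d(R)$ and*
$$\|u\|>C\Big(\frac{\ln\ln n}{m}\Big)^{\frac{2\delta}{4\delta+d}}.$$

*Comments.*

1. Bounded $\theta$ corresponds, after rescaling, to a fixed interaction range in a growing window. Corollary 1 then gives the Sobolev rate of [6], with interactions allowed under both hypotheses.

2. Let $\theta=t\ln n$ and $d\ge2$. The rate is $n^{-\delta(2-t)/(4\delta+d)}$ up to $t=d/(2\delta+d)$, where it equals the estimation rate. It is then $n^{-(1-t)/2}$, and it no longer tends to zero when $t\ge1$. For $d=1$, there is no loss up to $t=2(4\delta-1)/(4\delta+1)$, and the rate tends to zero exactly when $t<2$.

3. The lower bound uses only pair interactions under $(H_0)$, but strong ones. Theorem 1 transfers it to tests of exact size under weak interactions. We make no claim about tests that are merely of level $\alpha$ under weak interactions. The second bound of Corollary 1 is shown to be optimal, up to the iterated logarithm, only for bounded $\theta$. The restrictions $\delta>d/2$ and $f+g\ge\kappa$ are not present in [6].

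## 4. Proofs

We use the Mecke formula and the Harris–FKG inequality for Poisson processes in the forms given in [14].

### 4.1. Proof of Proposition 1

Write $\omega^\pm$ for the points of $\omega$ with mark $\pm1$. With respect to $d\omega$ and the counting measure on marks, the data have density
$$p(\omega^+)q(\omega^-)=p(\emptyset)q(\emptyset)\prod_{\text{clusters }A\text{ of }\omega}\frac{p(A^+)\,q(A^-)}{p(\emptyset)\,q(\emptyset)},$$
by (1.1). If $p=q$, exchanging $A^+$ and $A^-$ leaves the factor of $A$ unchanged, which proves (i). The factor of an isolated point $x$ is $nf(x)$ or $ng(x)$ according to its mark, which proves (ii). ∎

### 4.2. Proof of Theorem 1

Proposition 1 shows that (b) implies (c), and (c) clearly implies (a). Assume (a).

Let $\mathbb P_0$ be the law of two independent Poisson processes of intensity $n/2$. Let $\Xi$ be the finite set consisting of the points of $N$ and of the pairs of points at distance at most $r$ with equal marks. It is a point process on the disjoint union of $\mathbb X$ and the space of pairs. It is invariant under cluster flips and determines the data up to such a flip. Thus (b) states that $\mathbb E_0[\varphi\mid\Xi]=\alpha$.

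By (a), $\mathbb E_0[(\varphi-\alpha)\prod_{y\in\Xi}w(y)]=0$ for every $w$ with values in $[1-\eta,1]$. For measurable $v$ with values in $[0,1]$, consider
$$z\mapsto\mathbb E_0\Big[(\varphi-\alpha)\prod_{y\in\Xi}(1-zv(y))\Big].$$
This function is analytic on the disc $|z-1|<1$, where every factor has modulus at most one. It vanishes on $(0,\eta)$, and hence at $z=1$. So the finite measures $\mathbb E_0[\varphi\mathbf 1_{\Xi\in\cdot}]$ and $\alpha\mathbb P_0(\Xi\in\cdot)$ have the same generating functional. They therefore coincide, which is (b). ∎

### 4.3. Proof of Theorem 2

From now on, $\Pi$ is a Poisson process of intensity $n$ on $\mathbb R^d$.

**Lemma 1.** *For $s>0$ and a bounded Borel set $A$, let $V=n\,|\{x\in A:\operatorname{dist}(x,\Pi)>s\}|$. Then $\mathbb EV=n|A|e^{-nv_ds^d}$ and $\operatorname{Var}V\le C(d)\,\mathbb EV$.*

*Proof.* The mean follows from Fubini's theorem. The events that $B(x,s)$ and $B(y,s)$ are empty are independent if $|x-y|>2s$. Otherwise, $|B(y,s)\setminus B(x,s)|\ge cs^{d-1}|x-y|$. Hence
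$$\frac{\operatorname{Var}V}{\mathbb EV}\le n\int_{|z|\le2s}e^{-cns^{d-1}|z|}dz\le C\min\{ns^d,(ns^d)^{1-d}\}\le C.\qquad∎$$

**Lemma 2.** *Under Assumption 1, if $k\le c(d)m$, then each block has a witness with conditional probability at least $\kappa/4$, given the data outside the block.*

*Proof.* Fix a block $B$ and condition throughout on the data outside $B$. Since $1/k\ge e^\theta/(cn)\ge v_dr^d/c$, its side exceeds $4r$ for small $c$. So $B^\circ=\{x:B(x,r)\subset B\}$ has volume at least $2^{-d}/k$. Let $W=\{x\in B^\circ:\operatorname{dist}(x,N)>r\}$, which is a decreasing function of $N\cap B$.

A finite point process whose Papangelou intensity is bounded by a function is stochastically dominated by the Poisson process with that function as intensity [7]. This applies to the conditional laws of $N^1\cap B$ and $N^{-1}\cap B$, which are independent. So $N\cap B$ is dominated by $\Pi\cap B$. For small $c$, Lemma 1 and Chebyshev's inequality then give $\mathbb P(n|W|\ge1)\ge1/2$.

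Let $M$ count the eligible points in $B$. Adding a point $x\in W$ increases $M$ by exactly one and multiplies the density by $nf(x)$ or $ng(x)$. Therefore
$$\mathbb P(M\ge1)\ge\mathbb P(M=1)=\mathbb E\Big[\mathbf 1_{M=0}\,n\int_W(f+g)\Big]\ge\kappa\Big(\frac12-\mathbb P(M\ge1)\Big).$$
Since $\kappa\le1$, the claim follows. ∎

We treat the three tests together, with the following notation.

| Case | $(n_1,n_2)$ | $\sigma$-field $\mathcal F$ generated by |
|---|---|---|
| Mixed | $(n,k)$ | the positions of the witnesses in the halves $I''$ |
| Isolated | $(k,k)$ | the positions of all witnesses |
| Gap | $(n,n)$ | the points of $N$ in the middle thirds |

The witness of a block depends only on the points in that block. By Proposition 1(ii), and by the spatial independence of Poisson processes in the mixed and gap cases, all the variables $Y_I,S_I$ are independent given $\mathcal F$. Their conditional variances are at most $n_1/D$ and $n_2/D$ respectively, and
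$$\mathbb E[Y_I\mid\mathcal F]=\frac{n_1}D\int u\,d\pi_I,\qquad\mathbb E[S_I\mid\mathcal F]=\frac{n_2}D\int u\,d\pi'_I.$$
Here $\pi_I,\pi_I'$ are nonnegative measures on $I$ of mass at most $1/\kappa$. For a sum over all points of a half or a third, the measure is $D$ times Lebesgue measure on that part. For a sum over witnesses, it is $(D/k)\sum_x\delta_x/(f+g)(x)$. For an uncut cell, $\pi'_I=0$.

Call $I$ *good* if both masses are at least $\kappa/16$. We claim that each cell is good with probability at least $1-\beta/6$.

In the first two cases, Lemma 2 shows that the number of witnesses in a half cell dominates a binomial variable with parameters $(k/(2D),\kappa/4)$. The claim follows from $k/D\ge C$.

In the gap case, $1/D\ge e^{nr}/(cn)\ge r/c$. Apply Lemma 1 with $s=r/2$ to the middle third shortened by $r/2$ at each end. As $N$ is dominated by $\Pi$, Chebyshev's inequality shows that $I$ is uncut with probability at most $CD/\bar m$, which proves the claim.

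Let $U_I=\sup_I|u|$ and $\varrho^2=D^{-1}\sum_IU_I^2$, so that $\varrho\ge\|u\|$. By Markov's inequality, outside an $\mathcal F$-measurable event of probability at most $\beta/3$, the good cells carry at least half of $\sum_IU_I^2$. If $o_I$ is the oscillation of $u$ on $I$, then for $x,y\in I$,
$$u(x)u(y)\ge U_I^2-2U_Io_I-o_I^2\ge U_I^2/2-3o_I^2 .$$
Outside the exceptional event, the condition $b_D(u)\le c\|u\|$ thus gives
$$\mathbb E[T\mid\mathcal F]\ge\frac{n_1n_2}{D}\Big(\frac{\kappa^2}{1024}\varrho^2-\frac3{\kappa^2}b_D(u)^2\Big)\ge\frac{\kappa^2}{2048}\,\frac{n_1n_2}D\,\varrho^2.\tag{4.1}$$

For independent $Y$ and $S$,
$$\operatorname{Var}(YS)=\operatorname{Var}Y\operatorname{Var}S+(\mathbb EY)^2\operatorname{Var}S+(\mathbb ES)^2\operatorname{Var}Y.$$
Also, $\sigma^2\le(k/D)\sum_IY_I^2$ in the first two cases, and $\sigma^2=\sum_IY_I^2S_I^2$ in the gap case. Since $n_2\le n_1$, we obtain
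$$\operatorname{Var}(T\mid\mathcal F)+\mathbb E[\sigma^2\mid\mathcal F]\le C\frac{n_1n_2}{D^2}\Delta,\tag{4.2}$$
where $\Delta=D+n_1\varrho^2$, with the additional term $n^2\varrho^2\|u\|_\infty^2/D$ in the gap case.

Now apply Chebyshev's inequality to $T$ and Markov's inequality to $\sigma^2$. By (2.1), (4.1) and (4.2), the test rejects with conditional probability at least $1-2\beta/3$ as soon as $n_1n_2\varrho^4\ge C\ell\Delta$. In each case, this follows from the stated lower bound on $\|u\|^2$. ∎

### 4.4. Proof of the upper bounds in Theorem 3 and Corollary 1

**Lemma 3.** *Let $0\ne u\in\mathcal S_d^\delta(R)$ with $\delta>d/2$. Put $\Lambda=(R/\|u\|)^{1/\delta}$, $h=D^{-1/d}$ and $\gamma=\delta\wedge1$. Then $\|u\|_\infty^2\le C\Lambda^d\|u\|^2$. If $h\Lambda\le1$, then also $b_D(u)\le C(h\Lambda)^\gamma\|u\|$.*

*Proof.* For the first bound, split $\int|\hat u|$ at $|\xi|=\Lambda$ and apply the Cauchy–Schwarz inequality to each part.

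For the second, choose any point $x_I$ in each cube $I$ of the unit grid. In $H^\delta(\mathbb R^d)$, the Gram matrix of the evaluations at these points is given by the Bessel kernel of order $2\delta>d$. This kernel is bounded and decays exponentially, so the matrix has bounded row sums. Hence
$$\sum_I\sup_I|v|^2\le C\int(1+|\xi|^2)^\delta|\hat v|^2 .$$
Apply this to the gradient of the part of $u(h\,\cdot)$ with frequencies $|\xi|\le1$, and to the remaining part itself. After rescaling, Hölder's inequality gives
$$b_D(u)^2\le C\int\big(|h\xi|^{2\gamma}+|h\xi|^{2\delta}\big)|\hat u|^2\le C\big((h\Lambda)^{2\gamma}+(h\Lambda)^{2\delta}\big)\|u\|^2.\qquad∎$$

Let $\rho_0=A\psi(n/\ell,\theta)$, with $A$ large, and suppose that $\|u\|>\rho_0$. Since $\|u\|\le1$, we have $\rho_0<1$. Let $D$ be the smallest power of $2^d$ with $D\ge C_1\ell\rho_0^{-d/\delta}$. If blocks are used, let $k$ be the largest power of $2^d$ with $k\le cm$.

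We have $\Lambda^d/D\le R^{d/\delta}/(C_1\ell)$. By Lemma 3, we can fix $C_1\ge1$, independently of $A$, so that $b_D(u)/\|u\|$ and $\ell\|u\|^2_\infty/(D\|u\|^2)$ are as small as Theorem 2 requires.

If $d\ge2$, the definition of $\rho_0$ and the inequality $\rho_0^{-d/\delta}\le\rho_0^{-2}$ give
$$D\le\frac{Cm}{A^2},\qquad\sqrt{\frac{\ell D}{nk}}+\frac\ell k\le C\Big(\frac{\ell\rho_0^{-d/(2\delta)}}{\bar m}+\frac\ell m\Big)\le\frac{C\rho_0^2}{A^2}.\tag{4.3}$$
If $d=1$, we have $\ell\le D$, and
$$D\le CA^{-1/\delta}\bar m,\qquad\frac{\sqrt{\ell D}+\ell}n\le\frac{C\ell\rho_0^{-1/(2\delta)}}n\le\frac{C\rho_0^2}{A^2}.$$
For large $A$, Theorem 2 therefore applies to the mixed test or to the gap test. Taking $\ell=\ln(e/\alpha)$ proves the upper bound of Theorem 3. Randomizing to size $\alpha$ can only increase the power.

For the isolated test, take $\rho_0=A(\ell/m)^{2\delta/(4\delta+d)}$. When $\rho_0<1$, we have $\rho_0\ge A(\ell/m)^{1/2}$. Then (4.3) holds with $nk$ replaced by $k^2$ and $\bar m$ by $m$, so Theorem 2 applies again.

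All the selected values of $D$ and $k$ are at most $n$. The corresponding tests enter $\Psi_\alpha$ at levels at least $c\alpha/(\ln n)^4$. Corollary 1 follows by taking $\ell=C(\alpha)\ln\ln n$. ∎

### 4.5. Proof of the lower bound in Theorem 3

By Theorem 1, it suffices to consider a test $\varphi$ of level $\alpha$ on $\mathcal M_r$.

Let $K\subset\mathbb X$ be a Borel set of diameter at most $r$, possibly empty. Let $G$ be the cluster of $N$ containing $N\cap K$, with $G=\emptyset$ if $N\cap K=\emptyset$. The key step is that no pattern of marks on a single cluster is evidence against $(H_0)$.

**Lemma 4.** *Let $\mathbb Q$ be a law of the data under which $N$ is Poisson with intensity $n$. Suppose that, given $N$:*

- *the marks on $G$ have a law that depends only on $G$ and is invariant under a global change of sign;*
- *the other marks are i.i.d. Rademacher variables, independent of those on $G$.*

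*Then $\mathbb E_{\mathbb Q}\varphi\le2\alpha$.*

*Proof.* By the Mecke formula, given $G$ and its marks, $N\setminus G$ is a Poisson process of intensity $n$ on $W=\{x\in\mathbb X\setminus K:\operatorname{dist}(x,G)>r\}$.

Move each point $x_i$ of $G$ independently to a uniform position in its dyadic cube $B_i$ of side $s$, keeping its mark $\varepsilon_i$. For fixed cardinalities and marks, the pair $(G,N\setminus G)$ has a Lebesgue density. The move averages this density over dyadic cubes in the $G$ variables. By martingale convergence in $\mathbb L^1$, the law of the data changes by $o(1)$ in total variation as $s\to0$.

Almost surely, no two points are at distance exactly $r$. So, with probability tending to one, the $B_i$ are distinct, have diameter at most $r$, and $G$ has a spanning tree whose edges $ij$ satisfy $\operatorname{diam}(B_i\cup B_j)\le r$. Fix such a $G$ and its marks.

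For a configuration $\omega$, put $\nu_i=|\omega\cap B_i|$ and
$$H(\omega)=\sum_i\nu_i(\nu_i-1)+\sum_{\text{tree edges }ij}\big(\varepsilon_i(2\nu_i-1)-\varepsilon_j(2\nu_j-1)\big)^2\ \ge0 .$$
Start from the Poisson law with intensity $s^{-d}$ on each $B_i$, intensity $n/2$ on $W$, and zero elsewhere. Let $P_\lambda$ be its tilt by $e^{-\lambda H}$, for $\lambda>0$. Since $H$ is quadratic in the $\nu_i$, with cross terms only along the tree, $P_\lambda$ is a pair interaction process of range $r$. In particular it belongs to $\mathcal M_r$.

We have $H=0$ exactly when all $\nu_i\in\{0,1\}$ and the occupied cubes are either precisely those with $\varepsilon_i=1$ or precisely those with $\varepsilon_i=-1$. These two states have equal weight, because each $\nu_i$ has mean one under the starting law. Hence, as $\lambda\to\infty$,
$$P_\lambda\to\tfrac12(P_++P_-)\quad\text{in total variation.}$$
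Here $P_\pm$ places one uniform point in each cube with $\varepsilon_i=\pm1$ and adds a Poisson process of intensity $n/2$ on $W$.

The level condition under $P_\lambda\otimes P_\lambda$ now gives
$$\tfrac14\big(\mathbb E_{P_+\otimes P_-}\varphi+\mathbb E_{P_-\otimes P_+}\varphi\big)\le\alpha .$$
These two product laws are the conditional laws of the moved data given $(G,\varepsilon)$ and $(G,-\varepsilon)$. Average over $G$ and its symmetric marks, and let $s\to0$. ∎

**Reductions.** The class $\mathcal M_r$ increases with $r$. We may therefore assume that $m\ge1$ if $d\ge2$, and that $\bar m\ge1$ if $d=1$, since $\psi=1$ at and beyond these thresholds. Set $\zeta=(1-2\alpha-\beta)/3$.

Take $f=(1+u)/2$ and $g=(1-u)/2$, with $u$ drawn from a symmetric prior on functions of a common norm. Then $N=\Pi\cap\mathbb X$ whatever $u$ is, and given $(N,u)$ the marks are independent with means $u(x)$.

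Let $\bar{\mathbb P}$ be the mixture law. Let $\mathbb Q$ be obtained from it by replacing the marks outside $G$ with independent fair signs. Lemma 4 applies to $\mathbb Q$. Thus
$$\mathrm{TV}(\bar{\mathbb P},\mathbb Q)\le2\zeta\quad\Longrightarrow\quad\bar{\mathbb E}\varphi<1-\beta\quad\Longrightarrow\quad\rho(\varphi)\ge\|u\|.\tag{4.4}$$

**The information outside $G$.** We use the prior of Ingster [11]. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Divide $\mathbb X_0=[1/4,3/4]^d$ into $j^d$ equal cubes $I$, and let $\chi_I$ be $\chi$ rescaled to $I$. Take
$$u=a\sum_I\tau_I\chi_I,$$
where the $\tau_I$ are i.i.d. Rademacher variables.

Then $\|u\|=2^{-d/2}\|\chi\|a$. Interpolation between integer orders shows that $u\in\mathcal S_d^\delta(R)$ and $|u|\le1$ when $a\le cj^{-\delta}$.

Put $N_I=|N\cap I|$ and $Z_I=|(N\setminus G)\cap I|$. We claim that the Kullback–Leibler divergence of $\bar{\mathbb P}(\cdot\mid N)$ from $\mathbb Q(\cdot\mid N)$ satisfies
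$$\mathrm{KL}_N\le\sum_I\min\{a^2Z_I,\ 2a^4Z_IN_I\}.\tag{4.5}$$

Both conditional laws are products over the cubes, so fix one cube and write $v=a\chi_I$. Let $\hat\tau$ be the posterior mean of $\tau_I$ given the marks of $G\cap I$, and let $L_\pm$ be the probability mass functions of these marks given $\tau_I=\pm1$. Then
$$\mathbb E\hat\tau^2=\sum\frac{(L_+-L_-)^2}{2(L_++L_-)}\le\sum\big(\sqrt{L_+}-\sqrt{L_-}\big)^2=2-2\prod_{x\in G\cap I}\sqrt{1-v(x)^2}\le2a^2(N_I-Z_I).$$

The likelihood ratio in the cube is the posterior average of $\prod(1+\tau_Iv(x)\varepsilon_x)$, where $x$ ranges over $(N\setminus G)\cap I$. Let $y=\sum v(x)^2\le a^2Z_I$, the sum being over the same points. If $\tau,\tau'$ are conditionally independent draws from the posterior, the second moment of this ratio under $\mathbb Q(\cdot\mid N)$ is
$$\mathbb E\prod\big(1+\tau\tau'v(x)^2\big)\le\mathbb Ee^{\tau\tau'y}=\cosh y+\mathbb E\hat\tau^2\,\sinh y .$$
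The logarithm of the second moment bounds the divergence. It is at most $y$, and also at most $y^2/2+y\,\mathbb E\hat\tau^2$. This proves (4.5).

By Pinsker's inequality, for any event $E$ determined by $\Pi$,
$$\mathrm{TV}(\bar{\mathbb P},\mathbb Q)\le\mathbb P(E^c)+\sqrt{\mathbb E[\mathbf 1_E\,\mathrm{KL}_N]/2}.\tag{4.6}$$

**The Poisson rate.** Take $K=\emptyset$, $j=\lfloor n^{2/(4\delta+d)}\rfloor$ and $a=c_0n^{-2\delta/(4\delta+d)}$. Since $j^d\le n$, (4.5) gives $\mathbb E\,\mathrm{KL}_N\le Ca^4n^2/j^d\le Cc_0^4$. For small $c_0$, (4.4) and (4.6) yield
$$\rho(\varphi)\ge cn^{-2\delta/(4\delta+d)}.$$
This is the first term of $\psi$ when $d=1$. It also proves the theorem for $\theta\le\theta_0$ in every dimension, for any fixed $\theta_0$. From now on, $\theta\ge\theta_0$, where $\theta_0=\theta_0(\zeta,d)$ is large.

**Dimension one.** Let $h=\zeta/\bar m$ and $K=(0,r)$. We have $h\le1$, and $h/r=\zeta e^{nr}/(nr)\ge1$. Take $u=\pm c_0h^{\delta-1/2}\chi(\cdot/h)$ with a fair sign. For small $c_0$, this function lies in $\mathcal S_1^\delta(R)$ and is bounded by one. Its norm is of order $\bar m^{-\delta}$.

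Given $N$, the laws $\bar{\mathbb P}$ and $\mathbb Q$ agree whenever $N\cap(0,h)\subset G$. This inclusion holds unless $K$ contains no point, or some point of $\Pi\cap(0,h)$ is followed by a gap longer than $r$. Hence
$$\mathrm{TV}(\bar{\mathbb P},\mathbb Q)\le e^{-\theta/2}+nhe^{-nr}\le2\zeta,$$
and (4.4) completes the case $d=1$.

**Dimension $d\ge2$.** Since $m\ge1$, we have $r^d\le\theta e^{-\theta}/v_d$, so $r$ is small. Call a set *large* if its diameter in the supremum norm is at least $1/5$.

**Lemma 5.** *The probability that $N$ has two large clusters tends to zero as $\theta\to\infty$, uniformly over $m\ge1$.*

*Proof.* This is a Peierls argument. Tile $\mathbb X$ by cubes of side $s=1/\lceil3\sqrt d/r\rceil$. The tiles are empty independently, each with probability at most $e^{-c\theta}$. Let $F=\{x\in\mathbb X:\operatorname{dist}(x,N)\ge r/2\}$. Every tile meeting $F$ is empty, and almost surely the components of $\mathbb X\setminus F$ correspond to the clusters.

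If a closed subset of the cube separates two points, then so does one of its connected components. This is the Phragmén–Brouwer property [21, Chapter II]. So two large clusters would be separated by a component $F_0$ of $F$.

The set $F_0$ cannot lie in a closed axis-parallel cube of side $1/6$. Indeed, since $d\ge2$, the complement of such a cube in $\mathbb X$ is connected, and it meets both clusters. Hence there is a path of $\lfloor1/(6s)\rfloor$ distinct empty tiles, each touching the next. This has probability at most $s^{-d}(3^de^{-c\theta})^{\lfloor1/(6s)\rfloor}$, which tends to zero. ∎

We also use a theorem of Penrose [15]. For $d\ge2$, the conditional probability that $x$ is isolated in $\Pi\cup\{x\}$, given that its cluster is finite, tends to one as $\theta\to\infty$. Thus, for $\theta\ge\theta_0$,
$$\mathbb P(\text{the cluster of }x\text{ in }\Pi\cup\{x\}\text{ is finite})\le2e^{-\theta}.\tag{4.7}$$

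Let $K$ be the ball of radius $r/2$ at the centre of $\mathbb X$. Let $E$ be the event that $K$ contains a point of an infinite cluster of $\Pi$ and that $N$ has at most one large cluster. By (4.7) and the Mecke formula, the first requirement fails with probability at most $e^{-2^{-d}\theta}+\theta e^{-\theta}$. With Lemma 5, this gives $\mathbb P(E^c)\le\zeta$.

If a point of $\Pi\cap\mathbb X_0$ lies in an infinite cluster of $\Pi$, then its cluster in $N$ comes within $r$ of the boundary of $\mathbb X$, and so is large. On $E$, this cluster is $G$. Hence, on $E$, $Z_I$ is at most the number $Z_I'$ of points of $\Pi\cap I$ that lie in finite clusters of $\Pi$.

The event in (4.7) is decreasing in $\Pi$, whereas $N_I$ is increasing. The Mecke formula and the Harris–FKG inequality therefore give
$$\mathbb EZ_I'\le2m|I|,\qquad\mathbb E[Z'_IN_I]\le2m|I|\,(n|I|+1).$$
For $j^d\le n$, it follows from (4.5) that
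$$\mathbb E[\mathbf 1_E\,\mathrm{KL}_N]\le C\min\{a^2m,\ a^4nm/j^d\}.$$

We make two choices of prior:
$$j=1,\quad a=c_0m^{-1/2};\qquad\qquad j=\lfloor(nm)^{1/(4\delta+d)}\rfloor,\quad a=c_0(nm)^{-\delta/(4\delta+d)}.$$
Both satisfy $j^d\le n$ and $a\le c_0j^{-\delta}$. For both, (4.6) is at most $2\zeta$ when $c_0$ is small. Since $nm=\bar m^2$, (4.4) gives
$$\rho(\varphi)\ge c\big(m^{-1/2}\vee\bar m^{-2\delta/(4\delta+d)}\big).\qquad∎$$
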